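# Near-Optimal Global Rates of a Zeroth-Order Method for Quotients of Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized operator norm of two linear maps $A$ and $B$ can be approximated without adjoints by exact line searches along uniformly random directions. This iteration converges almost surely, but the known global bounds on the number of steps are exponential in the dimension $d$. We prove that, from a random start and up to logarithmic factors, $d\kappa^2/\varepsilon$ steps give relative error $\varepsilon$ with high probability. Here $\kappa$ is the condition number of $B^{\mathrm T}B$. The result needs neither a spectral gap nor a change of the algorithm. In terms of the relative gap $\gamma$, the bound becomes $\tilde{\mathcal O}(d\kappa^2/\gamma)+2(d\kappa/\gamma)\log(1/\varepsilon)$. Lower bounds show that the dependence on $d$, $\varepsilon$ and $\gamma$ is optimal up to logarithms. We also prove that the iterates converge to a single leading generalized eigenvector.

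## 1 Introduction

Stability constants, admissible step sizes and signal-to-noise ratios are often given by a generalized operator norm $\|A/B\|=\max_{v\ne0}\|Av\|/\|Bv\|$. If $A$ and $B$ are black boxes without adjoints, power and Lanczos iterations are not directly available. For this setting, Bresch [1] proposed to draw a direction uniformly from the unit sphere and to maximize the quotient over the plane spanned by this direction and the current iterate. The main theorem of [1] states that, almost surely, the values converge to the maximum and the distance to the leading generalized eigenspace tends to zero. The present paper studies how long this takes.

**Known Guarantees.** The method extends the tangent-space algorithms of [2, 4], and for $B=I_d$ it searches the same planes as [2]. The sublinear rates in those works concern the residual, which also vanishes at non-leading eigenvectors. For the error itself, [1] gives a tail bound $(1-p)^k$, where $p$ is the measure of a small spherical cap.

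The strongest result I know is due to Bresch and Melnyk [3]. For $B=I_d$ and a simple leading eigenvalue, they prove contraction by a factor $1-\gamma/(2(d-1))$ once the relative error is below $\gamma/2$. They also treat the method of [4]. The time needed to reach that region is again bounded through a cap, whose measure is of order $(\gamma/2)^{(d-2)/2}/\sqrt d$ [3, Prop. 2.5]. All these global bounds are therefore exponential in $d$, although the experiments in [1, 3] show much faster convergence.

**Saddle Points without Added Noise.** The difficulty lies in the non-leading eigenvectors. Started at one of them, the method can wait exponentially long (Rem. 4.2, see also [10]), so no argument that is uniform in the current iterate can succeed. Polynomial escape times are known for methods that add perturbations [7, 11]. Without them, gradient descent may need exponential time even from a random start [6], and the saddle avoidance of randomized coordinate descent in [5] is asymptotic. Here the only noise comes from the search directions, and it fades near critical points.

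**Relevance.** Exact line search along random directions has a dimension-linear complexity on smooth convex functions [12]. The power method has a gap-free rate from a random start [8]. Our result gives a guarantee of both kinds for the nonconvex, adjoint-free iteration.

**Contributions, Roadmap, and Scope.** After the preliminaries in § 2, we prove the gap-free bound in Thm. 3.1. Cor. 3.2 gives the gap-dependent bound and the convergence of the iterates, which was left open in [1]. Lower bounds follow in § 4, and technical proofs are collected in Appendix A.

The idea of coupling two trajectories to show that slow starting points form a thin set is due to Jin et al. [7]. The local estimate in Lem. 2.2 follows [3]. The new ingredients are a backward invariant that keeps the iterates away from saddle points, a growth estimate for products of oblique projections, and a two-step smoothing argument that replaces added noise. The upper and lower bounds differ by a factor $\kappa$ and by logarithms, whose exponent is not optimized.

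## 2 Preliminaries

This section fixes the normalization and collects the one-step identities and probabilistic tools.

### 2.1 Optimization Problem and Algorithm

Let $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{\ell\times d}$ with $\operatorname{rank}(B)=d$. Put
$$C=A^{\mathrm T}A,\quad D=B^{\mathrm T}B,\quad \kappa=\|D\|\|D^{-1}\|,\quad \|v\|_D^2=\langle v,Dv\rangle,$$
$$f(v)=\frac{\langle v,Cv\rangle}{\|v\|_D^2},\qquad r(v)=Cv-f(v)Dv.$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the generalized eigenvalues of $(C,D)$, and let $G_{\lambda_1}$ be the leading eigenspace. We assume $\lambda_1>\lambda_d$, since otherwise $f$ is constant.

> **Algorithm 1** ([1, Alg. 1]). Given $v^0\in\mathbb S^{d-1}$, for $k=0,1,\dots$
> 1. **Sample** $x^k\sim\mathcal U(\mathbb S^{d-1})$ independently.
> 2. **Calculate** $\tau_k\in\mathbb R\cup\{\infty\}$ maximizing $f(v^k+\tau x^k)$, with $\tau_k=0$ in case of a tie.
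> 3. **Update** $v^{k+1}=(v^k+\tau_kx^k)/\|v^k+\tau_kx^k\|$, or $v^{k+1}=x^k$ if $\tau_k=\infty$.

The values $\rho_k=f(v^k)$ are nondecreasing. The relative error, gap and initial residual are
$$\varepsilon_k=\frac{\lambda_1-\rho_k}{\lambda_1-\lambda_d},\qquad \gamma=\frac{\lambda_1-\max\{\lambda_i:\lambda_i<\lambda_1\}}{\lambda_1-\lambda_d},\qquad \varrho=\frac{\|r(v^0)\|}{(\lambda_1-\lambda_d)\|D\|}.$$
As $\lambda_d\ge0$, we have $1-\rho_k/\|A/B\|^2\le\varepsilon_k$.

The iterates and these three quantities do not change if $C$ and $D$ are rescaled or a multiple of $D$ is added to $C$. In all proofs we therefore assume
$$\lambda_1=1,\qquad\lambda_d=0,\qquad I_d\preceq D\preceq\kappa I_d.$$
For $\rho\in[0,1]$, the matrix $K_\rho=\rho D-C$ then satisfies $-D\preceq K_\rho\preceq D$ and $\lambda_{\min}(K_\rho)\le-(1-\rho)$. In particular $\varrho\le1$.

### 2.2 Properties of One Step

**Lemma 2.1.** *Let $v,x\neq0$, let $\rho'$ be the maximum of $f$ on $\operatorname{span}\{v,x\}$, and let $\Delta=\rho'-f(v)$. Then $K_{\rho'}$ is positive semidefinite on this span, and*
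$$\Delta\|v\|_D^2\|x\|_D^2\ge\langle x,r(v)\rangle^2.\tag{1}$$
*If $\langle x,K_{\rho'}x\rangle>0$, there is a unique maximizer of the form $v'=v+\tau x$, and*
$$\langle x,K_{\rho'}v'\rangle=\langle v,K_{\rho'}v'\rangle=0,\qquad \Delta\|v\|_D^2=\tau^2\langle x,K_{\rho'}x\rangle.\tag{2}$$

*Proof.* Semidefiniteness is the definition of $\rho'$, and the maximizers are the nonzero vectors in the kernel of the restricted form. Inserting $v=v'-\tau x$ into $\langle v,K_{\rho'}v\rangle=\Delta\|v\|_D^2$ gives (2). Let $\tilde x$ be the component of $x$ that is $D$-orthogonal to $v$. Then $\langle\tilde x,K_{\rho'}v\rangle=-\langle x,r(v)\rangle$ and $\langle\tilde x,K_{\rho'}\tilde x\rangle\le\|x\|_D^2$. The Cauchy–Schwarz inequality for the restricted form gives (1). ∎

**Lemma 2.2** (cf. [3, Lem. 2.1 and 2.2]). *We have*
$$\mathbb E[\varepsilon_{k+1}\mid v^k]\le\varepsilon_k-\frac{\|r(v^k)\|^2}{d\kappa\|v^k\|_D^2}\le\Big(1-\frac{\gamma-\varepsilon_k}{d\kappa}\Big)\varepsilon_k .$$

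*Proof.* Averaging (1) gives the first inequality. Let $\omega_i$ be the squared coefficients of $v^k/\|v^k\|_D$ in a $D$-orthonormal eigenbasis. The second inequality follows from
$$\frac{\|r(v^k)\|^2}{\|v^k\|_D^2}\ge\frac{\|D^{-1/2}r(v^k)\|^2}{\|v^k\|_D^2}=\sum_i\omega_i(\lambda_i-\rho_k)^2=\sum_i\omega_i(1-\lambda_i)^2-\varepsilon_k^2\ge\gamma\varepsilon_k-\varepsilon_k^2.\tag{3}$$
∎

### 2.3 Probabilistic Tools

Let $g\sim\mathcal N(0,I_d)$ and $x=g/\|g\|$.

**Lemma 2.3.** *For symmetric $R\ne0$ and $t>0$, we have $\mathbb P(|\langle x,Rx\rangle|\le t\|R\|)\le4\sqrt{dt}$. In particular, $\mathbb P(|\langle x,y\rangle|\le t\|y\|)\le4t\sqrt d$ for $y\neq0$.*

*Proof.* The event $\|g\|^2\le2d$ is independent of $x$ and has probability at least $1/2$. So the left side is at most $2\,\mathbb P(|\langle g,Rg\rangle|\le2dt\|R\|)$. Diagonalize $R$ with $|R_{11}|=\|R\|$ and condition on $g_2,\dots,g_d$. Since $g_1^2$ has a decreasing density, we obtain the bound $2\,\mathbb P(g_1^2\le4dt)\le4\sqrt{dt}$. ∎

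**Proposition 2.4** ([14, Thm. 6.2.1 and 3.4.6], [13, Thm. 1.1]). *With an absolute constant $c>0$:*

1. *$\mathbb P(|\langle g,Rg\rangle-\operatorname{tr}R|\ge t)\le2\exp(-c\min\{t^2/\|R\|_F^2,\,t/\|R\|\})$.*
2. *$\mathbb P(x_i^2\ge t/d)\le2\mathrm e^{-ct}$.*
3. *If $y^1,\dots,y^n$ are i.i.d. vectors of dimension at most $d$ with $\|y^j\|^2\le a$ and $\|\mathbb E\,y^j(y^j)^{\mathrm T}\|\le\mu$, then $\mathbb P(\|\sum_jy^j(y^j)^{\mathrm T}\|\ge2n\mu)\le d\,\mathrm e^{-n\mu/(3a)}$.*

## 3 Global Convergence Rates

In this section we prove the following two statements.

**Theorem 3.1.** *There is an absolute constant $c$ such that the following holds for Alg. 1, all $A,B$ as in § 2.1, and all $\varepsilon,\delta\in(0,1)$.*

1. *If $v^0$ is fixed and is not a generalized eigenvector, then*
$$\mathbb P(\varepsilon_k>\varepsilon)\le\delta\qquad\text{for all}\quad k\ge c\,\frac{d\kappa^2}{\varepsilon}\log^{30}\frac{d\kappa}{\varepsilon\delta\varrho}.$$
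2. *If $v^0\sim\mathcal U(\mathbb S^{d-1})$, the same holds with $\varrho$ replaced by $1$, and*
$$\mathbb E[\varepsilon_k]\le c\,\frac{d\kappa^2\log^{30}k}{k}\qquad\text{for all}\quad k\ge3.$$

**Corollary 3.2.** *There is an absolute constant $c$ such that the following holds, whatever the multiplicity of $\lambda_1$.*

1. *Let $v^0\sim\mathcal U(\mathbb S^{d-1})$. Then $\varepsilon_k\le\varepsilon$ and $\operatorname{dist}(G_{\lambda_1},v^k)^2\le\varepsilon$ with probability at least $1-\delta$ whenever*
$$k\ge c\,\frac{d\kappa^2}{\gamma}\log^{30}\frac{d\kappa}{\gamma\delta}+\frac{2d\kappa}{\gamma}\log\frac1\varepsilon .$$
2. *For every $v^0$, almost surely, $\limsup_kk^{-1}\log\varepsilon_k\le-\gamma/(d\kappa)$ and $v^k$ converges to a unit vector in $G_{\lambda_1}$.*

For the proof of Thm. 3.1, fix $v^0,\varepsilon,\delta$ with $\varrho>0$ and set
$$N=\frac{c_1d\kappa}{\varepsilon\delta\varrho},\qquad L=c_0\log N,\qquad n_*=\Big\lceil\frac{2d\kappa L^{13}}\varepsilon\Big\rceil,\qquad p=\frac1{100n_*}.$$
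The symbol $\lesssim$ hides absolute constants, and $\mathrm{poly}$ stands for $N^c$ with an absolute exponent that may change from line to line. Neither depends on $c_0$ or $c_1$.

First $c_0$ is chosen so large that the finitely many terms of the form $\mathrm{poly}\cdot\mathrm e^{-cL}$ below are at most $N^{-4}$. Then $c_1$ is chosen so large that $L^{30}\le N$ and that $L$ exceeds every absolute constant required. In particular $1/p\le N^2$.

### 3.1 Distance from the Critical Points

The iterates may pass close to saddle points, but only polynomially close.

**Lemma 3.3.** *There is an absolute constant $c_2$, independent of $c_0$ and $c_1$, such that with probability at least $1-1/N$,*
$$\|r(v^k)\|\ge N^{-c_2}\qquad\text{for all }k\le N^3\text{ with }\varepsilon_k\ge\varepsilon.$$

*Proof.* See Appendix A.1. ∎

### 3.2 Admissible Levels

Call $\rho\in[0,1-\varepsilon]$ *admissible* if $\mathbb P(f(x)\ge\rho)\le p/L$. Define the quantile
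$$b(\rho)=\sup\{t:\mathbb P(\langle x,K_\rho x\rangle<t)\le p\}.$$
It satisfies
$$\mathbb P(\langle x,K_\rho x\rangle<b(\rho))\le p,\qquad b(\rho)\le\kappa,\qquad b(\rho')\ge b(\rho)+\rho'-\rho\quad(\rho'\ge\rho).\tag{4}$$

Until the end of § 3.3, fix an admissible $\rho$ and write $K=K_\rho$ and $b=b(\rho)$. We work in an orthonormal eigenbasis of $K$ and put $J=\{i:K_{ii}<0\}$. Let $u$ be the basis vector for the smallest eigenvalue $-\nu$, so that $\nu\ge1-\rho$. The next lemma shows that $b>0$, which allows us to set
$$\xi=\frac{x}{\sqrt{\max\{\langle x,Kx\rangle,b\}}},\qquad P_i=\mathbb E\xi_i^2,\qquad h=\frac{\mathbb E\|\xi\|^2}d,\qquad\Lambda=\frac1{bh}.$$
We have $\|\xi\|^2\le1/b$. The law of $\xi$ is invariant under sign changes of the coordinates, so $\mathbb E\xi\xi^{\mathrm T}=\operatorname{diag}(P_i)$. We write $\xi^k$ for the vector built from $x^k$.

**Lemma 3.4.**

1. *$b\ge\varepsilon/(dL)$, $h\ge1/(d\kappa)$, and $d\le\Lambda\le d\kappa L^4/\varepsilon$.*
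2. *$P_i\le Lh$ for all $i$, and $P_i\ge h$ for $i\in J$.*
3. *$\mathbb E\min\{\langle\xi,y\rangle^2,2\Lambda t\}\ge\min\{\sum_{i\in J}P_iy_i^2,\,t\}$ for all $y\in\mathbb R^d$ and $t>0$.*

*Proof.* See Appendix A.2. ∎

### 3.3 Escape from a Level

Define
$$\beta=\min\{b,1-\rho\},\quad\theta=\frac{h\beta}{L^8},\quad n=\Big\lceil\frac L\theta\Big\rceil,\quad\Gamma=\frac{4\kappa L^{10}}\beta,\quad\eta=\frac{\beta}{4\kappa L^{16}}.$$
By Lem. 3.4,
$$\theta\Lambda\le L^{-8},\qquad n\le2L/\theta\le n_*,\qquad\eta\Gamma=L^{-6},\qquad\eta\ge N^{-2}.$$

**Proposition 3.5.** *Start Alg. 1 at any unit vector with value $\rho$. With probability at least $1/4$, there is $k\le3n_*$ with $\rho_k>\rho+\eta$ or $\|r(v^k)\|<N^{-c_2}$.*

The proof needs three lemmas. The first concerns a perturbed linear model for the difference of two trajectories.

**Lemma 3.6.** *Let $w^0\ne0$ satisfy $S_0:=-\langle w^0,Kw^0\rangle\ge\beta\|w^0\|^2/4$. Let*
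$$w^{k+1}=w^k+s_k\xi^k,\qquad s_k=-\langle\xi^k,Kw^k\rangle+e_k,\qquad S_k=S_0+\sum_{j<k}s_j^2,$$
*where $e_k$ is a measurable function of $x^0,\dots,x^k$. Outside an event of probability at most $1/10$, the condition*
$$\sum_{j<k}e_j^2\le L^{-5}S_k\qquad\text{for all }k\le n\tag{5}$$
*implies $S_n\ge\mathrm e^LS_0$.*

*Proof.* See Appendix A.3. ∎

Let $\Theta(v)$ be the probability that Alg. 1, started at $v/\|v\|$, has value at most $\rho+\eta$ after $n$ steps. Consider the scale-invariant sets
$$\mathcal V=\{v\ne0:\ \rho\le f(v)\le\rho+\eta,\ \langle u,r(v)\rangle^2\le\nu\eta\|v\|_D^2\},\qquad\mathcal B=\{v\in\mathcal V:\Theta(v)>3/5\}.$$
The set $\mathcal B$ of slow points is thin in the direction $u$.

**Lemma 3.7.** *Let $v,\bar v\in\mathcal B$ and $v-\bar v=t(u+\omega)$ with $\|\omega\|\le N^{-4}$ and $|t|\le\|v\|_D/N$. Then $|t|\le\mathrm e^{-L/3}\|v\|_D$.*

*Proof.* Assume $\|v\|_D=1$ and $t\ne0$, and put $w^0=v-\bar v$. Then
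$$S_0\ge\nu t^2/2\ge\beta\|w^0\|^2/4,\qquad\|w^0\|_D\le\min\{1/10,\sqrt{\Gamma S_0}\}.$$

*Coupling.* Run the algorithm from $v$ and from $\bar v$ with the same directions and without normalization. As long as $\langle x^k,Kx^k\rangle\ge b$, Lem. 2.1 gives $v^{k+1}=v^k+\tau_k\xi^k$ and $\bar v^{k+1}=\bar v^k+\bar\tau_k\xi^k$. We then set $w^k=v^k-\bar v^k$ and $s_k=\tau_k-\bar\tau_k$, which defines $e_k$. From the first violation on, we set $e_k=0$.

With probability greater than $1/5$, both runs have value at most $\rho+\eta$ at time $n$. By (4) and Prop. 2.4, with probability at least $0.98$ there is no violation and $\|\sum_{k<n}\xi^k(\xi^k)^{\mathrm T}\|\le2nLh$. Hence some outcome has all these properties and lies outside the exceptional event of Lem. 3.6. Fix such an outcome. We verify (5).

*The Gram matrix.* We have $\langle\xi^k,K\xi^k\rangle=1$, and the matrix $(\langle\xi^j,D\xi^k\rangle)_{j,k<n}$ has norm at most $2\kappa nLh\le\Gamma$. Its lower triangular part is the sum of its diagonal and of $\lceil\log_2n\rceil$ families of dyadic blocks. Within each family, the blocks occupy disjoint rows and columns. The lower triangular part therefore has norm at most $L\Gamma$ (cf. [9]).

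*The values.* Put $\pi_k=f(v^k)-\rho$, $\bar\pi_k=f(\bar v^k)-\rho$ and $\chi_k=\pi_k-\bar\pi_k$. Both $\pi_k$ and $\bar\pi_k$ lie in $[0,\eta]$. By (2),
$$\tau_k=-\langle\xi^k,Kv^k\rangle-\pi_{k+1}\langle\xi^k,Dv^{k+1}\rangle,\qquad\pi_{k+1}-\pi_k=\tau_k^2\,\frac{1+\pi_{k+1}\|\xi^k\|_D^2}{\|v^k\|_D^2},\tag{6}$$
and likewise for the second run. If $\|v^j\|_D\le2$ for $j\le k$, then $\sum_{j\le k}\tau_j^2\le4\eta$, and hence $\|v^{k+1}-v^0\|_D^2\le4\eta\Gamma=4L^{-6}$. By induction,
$$\|v^k\|_D,\|\bar v^k\|_D\in[\tfrac12,2],\qquad\sum_k\tau_k^2\le4\eta,\qquad\sum_k\bar\tau_k^2\le4\eta.$$
Moreover, $\|w^k\|_D\le2\sqrt{\Gamma S_k}$.

Direct expansion gives $\chi_0\langle v,D\bar v\rangle=\langle w^0,r(v)+r(\bar v)\rangle$. Since $v,\bar v\in\mathcal V$ and $\kappa\|\omega\|\le\sqrt{\nu\eta}$, we get $|\chi_0|\lesssim|t|\sqrt{\nu\eta}\lesssim\sqrt{\eta S_0}$. Subtracting the second identities in (6) for the two runs yields
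$$|\chi_{k+1}-\chi_k|\lesssim|s_k|(|\tau_k|+|\bar\tau_k|)+\bar\tau_k^2\big(\Gamma|\chi_{k+1}|+\|w^k\|_D\big).$$
We sum, apply Cauchy–Schwarz, and absorb the term carrying the factor $\eta\Gamma=L^{-6}$. This gives $\max_{j\le k}|\chi_j|\lesssim\sqrt{\eta S_k}$.

*The perturbation.* The first identity in (6) gives
$$e_j=-\pi_{j+1}\langle\xi^j,Dw^{j+1}\rangle-\chi_{j+1}\langle\xi^j,D\bar v^{j+1}\rangle .$$
The bounds on the Gram matrix and its triangular part give
$$\Big(\sum_{j<k}\langle\xi^j,Dw^{j+1}\rangle^2\Big)^{1/2}\le\sqrt\Gamma\|w^0\|_D+L\Gamma\sqrt{S_k}\le2L\Gamma\sqrt{S_k},$$
$$\Big(\sum_{j<k}\langle\xi^j,D\bar v^{j+1}\rangle^2\Big)^{1/2}\le2\sqrt\Gamma+2L\Gamma\sqrt\eta\le4\sqrt\Gamma .$$
Thus $\sum_{j<k}e_j^2\lesssim(L^2\eta^2\Gamma^2+\eta\Gamma)S_k\lesssim L^{-6}S_k$, which proves (5).

Lem. 3.6 now yields $\mathrm e^LS_0\le S_n\le S_0+16\eta$. Since $t^2\le2NS_0$, the claim follows. ∎

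One step from a given point only reaches a hypersurface. Two steps spread the iterate enough to miss a thin set.

**Lemma 3.8.** *Start Alg. 1 at any unit vector with value at least $\rho$. The probability that*
$$\langle x^i,Kx^i\rangle\ge b\ \ (i=0,1),\qquad\|r(v^i)\|\ge N^{-c_2}\ \ (i=0,1,2),\qquad v^2\in\mathcal B$$
*all hold is at most $N^{-3}$.*

*Proof.* See Appendix A.4. ∎

*Proof of Prop. 3.5.* Say that *success* occurs at time $k$ if $\rho_k>\rho+\eta$ or $\|r(v^k)\|<N^{-c_2}$. Let $\sigma$ be the first $k\ge2$ at which one of the following holds:

- (a) success has occurred by time $k$;
- (b) $\langle x^j,Kx^j\rangle<b$ for some $j<k$;
- (c) $v^k\in\mathcal V$;
- (d) $k=n+2$.

Put $U_k=\min\{\langle\xi^k,r(v^k)\rangle^2/\|v^k\|_D^2,\eta\}$. For $2\le k<\sigma$ we have $\langle u,r(v^k)\rangle^2>\nu\eta\|v^k\|_D^2$. Lem. 3.4 then shows that the conditional mean of $U_k$ is at least $\min\{h\nu\eta,\eta/(2\Lambda)\}\ge\theta\eta$.

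Suppose also that $k+1<\sigma$, and write $\Delta=\rho_{k+1}-\rho_k$. Since $\eta\|\xi^k\|_D^2\le1$, we have $\langle\xi^k,K_{\rho_{k+1}}\xi^k\rangle\le2$. By Cauchy–Schwarz,
$$|\langle\xi^k,r(v^k)\rangle|\le|\langle\xi^k,K_{\rho_{k+1}}v^k\rangle|+\Delta|\langle\xi^k,Dv^k\rangle|\le(\sqrt2+1)\sqrt\Delta\,\|v^k\|_D .$$
Hence $\sum_{2\le k<\sigma}U_k\le7\eta$. Taking expectations gives $\mathbb E[\sigma-2]\le7/\theta$, so (d) holds at time $\sigma$ with probability at most $7/L$.

Condition (b) has probability at most $(n+2)p\le1/50$. Apply Lem. 3.8 conditionally on $v^{k-2}$ for each $k$. It shows that the event "(a) and (b) fail at time $\sigma$, and $v^\sigma\in\mathcal B$" has probability at most $(n+1)N^{-3}$.

So with probability at least $0.9$, either (a) holds at time $\sigma$ or $v^\sigma\in\mathcal V\setminus\mathcal B$. In the latter case, the strong Markov property gives success within $n$ further steps with probability at least $2/5$. ∎

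### 3.4 Proof of the Rates

*Proof of Thm. 3.1.* For part 1, let $k_0=\lceil L^2/p\rceil$. We have $\rho_{k_0}\ge\max_{j<k_0}f(x^j)$, and $f(x)$ has no atoms by Lem. 2.3. So, with probability at least $1-(1-p/L)^{k_0}\ge1-\mathrm e^{-L}$, every level in $[\rho_{k_0},1-\varepsilon]$ is admissible.

Put $\vartheta=1/(4\kappa L^{16})$. After time $k_0$, consider $\lceil8L/\vartheta\rceil$ consecutive blocks of $3n_*$ steps. They end at a time $T\lesssim d\kappa^2L^{30}/\varepsilon$, and $T\le N^3$. Call a block *good* if its initial level is not admissible or if the event of Prop. 3.5 occurs in it. Given the past, each block is good with probability at least $1/4$. By Chernoff's bound, at least $L/\vartheta$ blocks are good with probability at least $1-\mathrm e^{-L}$.

Suppose that these two events and the event of Lem. 3.3 occur, and that $\varepsilon_T>\varepsilon$. Then each good block raises its initial level $\rho$ by at least $\vartheta\min\{b(\rho),1-\rho\}$. By (4), it multiplies the nondecreasing quantity $b(\rho)/(1-\rho)$ by at least $1+\vartheta$. This quantity stays in $[N^{-2},N]$, whereas $(1+\vartheta)^{L/\vartheta}\ge2^L>N^3$. This is a contradiction. Hence $\mathbb P(\varepsilon_T>\varepsilon)\le1/N+2\mathrm e^{-L}\le\delta$.

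For part 2, take a unit vector $y\in G_{\lambda_1}$. Then $\langle y,r(v^0)\rangle=\varepsilon_0\langle Dy,v^0\rangle$ and $\|Dy\|\ge1$. By Lem. 2.3, with probability at least $1-\delta/2$, either $\varepsilon_0\le\varepsilon$ or $\varrho\ge\varepsilon\delta/(8\kappa\sqrt d)$. Now apply part 1 with $\delta/2$.

For the expectation, take $\varepsilon=\delta=c'd\kappa^2\log^{30}(k)/k$ with a large constant $c'$. If this number is at least $1$, there is nothing to prove. Otherwise $d\kappa/(\varepsilon\delta)\le k^3$, the tail bound applies, and $\mathbb E[\varepsilon_k]\le\varepsilon+\delta$. ∎

*Proof of Cor. 3.2.* For part 1, choose $k_1$ from Thm. 3.1 with $\mathbb P(\varepsilon_{k_1}>\gamma/2)\le\delta/2$. By Lem. 2.2,
$$\mathbb E\big[\varepsilon_{k_1+j}\mathbf 1_{\{\varepsilon_{k_1}\le\gamma/2\}}\big]\le\tfrac\gamma2\,\mathrm e^{-j\gamma/(2d\kappa)}.$$
For $j\ge(2d\kappa/\gamma)\log(\kappa/(\varepsilon\delta))$, Markov's inequality gives $\varepsilon_{k_1+j}\le\gamma\varepsilon/\kappa$ with probability at least $1-\delta$. Expansion in a $D$-orthonormal eigenbasis shows that $\operatorname{dist}(G_{\lambda_1},v^k)^2\le\kappa\varepsilon_k/\gamma$.

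For part 2, note that $\varepsilon_k\to0$ almost surely, because $\rho_k\ge\max_{j<k}f(x^j)$. Let $0<t<\gamma$ and $j\in\mathbb N$. On $\{\varepsilon_j\le t\}$, the sequence $\varepsilon_k(1-\frac{\gamma-t}{d\kappa})^{-k}$, $k\ge j$, is a nonnegative supermartingale. It is therefore almost surely bounded, and letting $t\downarrow0$ gives the rate.

Since $0\ne K_1\succeq0$, Lem. 2.3 and the Borel–Cantelli lemma give $\langle x^k,K_1x^k\rangle\ge k^{-4}$ for all large $k$. Then also $\langle x^k,K_{\rho_{k+1}}x^k\rangle\ge k^{-4}/2$ for all large $k$, and (2) gives $\tau_k^2\le2\kappa k^4\varepsilon_k$. So $\|v^{k+1}-v^k\|\le2|\tau_k|$ is summable, and the limit has value $\lambda_1$. ∎

## 4 Computational Complexity

Each step applies $A$ and $B$ once and uses $\mathcal O(d+m+\ell)$ further operations and storage. The bounds of § 3 therefore also count forward evaluations. The next theorem shows how far they can be improved.

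**Theorem 4.1.** *Let $d\ge8$, $\kappa\ge1$, $0<\gamma\le1/100$, and*
$$A=\operatorname{diag}(1,\sqrt{1-\gamma},0,\dots,0),\qquad B=\operatorname{diag}(1,1,\sqrt\kappa,\dots,\sqrt\kappa).$$
*For $v^0=(1,1,0,\dots,0)^{\mathrm T}/\sqrt2$, Alg. 1 satisfies*
$$\mathbb E[\varepsilon_k]\ge\frac\gamma4\Big(1-\frac{224\gamma}{d\kappa}\Big)^k\qquad\text{for all }k\ge0.$$
*The same holds for $v^0\sim\mathcal U(\mathbb S^{d-1})$ if $\gamma$ is below a positive threshold depending on $d$ and $\kappa$.*

*Proof.* See Appendix A.5. ∎

The choice $\gamma=d\kappa/(448k)$ gives $\mathbb E[\varepsilon_k]\ge d\kappa/(3584k)$. Thus, for a uniform start, $d\ge8$ and all sufficiently large $k$,
$$\frac{d\kappa}k\ \lesssim\ \sup_{A,B}\mathbb E[\varepsilon_k]\ \lesssim\ \frac{d\kappa^2\log^{30}k}{k},$$
where the supremum runs over all pairs with the given $d$ and $\kappa$. For the operator norm, that is $B=I_d$, this determines the worst-case rate up to logarithms. Thm. 4.1 also shows that the local rate $\gamma/(d\kappa)$ of Lem. 2.2 is optimal up to an absolute constant. For $\kappa=\gamma=1$ this was shown in [3, Ex. 2.4].

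**Remark 4.2** (Dependence on the Start). Take the matrices of Thm. 4.1 with $\kappa=1$ and $\gamma=1/2$, and start at the second coordinate vector. The iterate moves only if $x_1^2>x_3^2+\dots+x_d^2$. This has probability at most $\mathbb P(\chi_2^2>\chi_{d-2}^2)=2^{-(d-2)/2}$. Every bound that is uniform over all starting points is therefore exponential in $d$, and $\varrho$ cannot be removed from Thm. 3.1.

## 5 Conclusions

The full-sphere random line search reaches any prescribed accuracy in a number of steps that is nearly linear in the dimension. This replaces the exponential global bounds of [1, 3] and is optimal for this iteration in $d$, $\varepsilon$ and $\gamma$ up to logarithms. It remains open whether $\kappa^2$ can be lowered to $\kappa$, how many logarithms are needed, and whether the multi-sample variants of [1] obey similar bounds.

## A Proofs

### A.1 Proof of Lem. 3.3

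Put $s=N^{-c_2}$. In this proof, $\mathrm{poly}$ does not depend on $c_2$, which is chosen large at the end.

Every generalized eigenvalue $\lambda\le1-\varepsilon/2$ has $\|K_\lambda\|\ge1/N$. By Lem. 2.3, outside an event of probability at most $4N^{-5}$,
$$|\langle x^l,K_\lambda x^l\rangle|\ge N^{-20}\qquad\text{for all such }\lambda\text{ and all }l\le N^3-1.\tag{7}$$
Assume (7), and suppose that $\|r(v^k)\|<s$ and $\varepsilon_k\ge\varepsilon$ for some $k\le N^3$. Then $k\ge1$, because $\|r(v^0)\|\ge1/N$. By (3), there is a generalized eigenvalue $\lambda\le1-\varepsilon/2$ with $|\lambda-\rho_k|\le s$. Write $K=K_\lambda$.

*Choice of a step.* If $\rho_0\ge\lambda-2s$, let $i=0$. Otherwise let $j$ be the last index with $\rho_j<\lambda-2s$, and choose $i\in[j,k)$ with $\rho_{i+1}-\rho_i\ge s/N^3$.

In both cases $\|K_{\rho_{l+1}}-K\|\le2\kappa s$ for $i\le l<k$. Since $\langle x^l,K_{\rho_{l+1}}x^l\rangle\ge0$, (7) gives
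$$\langle x^l,Kx^l\rangle\ge N^{-20},\qquad\langle x^l,K_{\rho_{l+1}}x^l\rangle\ge N^{-20}/2\qquad(i\le l<k).$$
Moreover, $\|Kv^i\|\ge\sqrt s/\mathrm{poly}$. In the first case this follows from $\|r(v^0)\|\ge1/N$. In the second it follows from (2), which gives
$$\langle x^i,K_{\rho_{i+1}}v^i\rangle^2=(\rho_{i+1}-\rho_i)\|v^i\|_D^2\langle x^i,K_{\rho_{i+1}}x^i\rangle\ge sN^{-23}/2.$$

From time $i$ on, omit the normalization, so that $v^{l+1}=v^l+\tau_lx^l$. By (2), $|\tau_i|\le\mathrm{poly}$, and $|\tau_l|\le\mathrm{poly}\cdot\sqrt s\,\|v^l\|\le N^{-3}\|v^l\|$ for $i<l<k$. Hence $\|v^l\|\le\mathrm{poly}$, and therefore
$$|\langle x^l,Kv^{l+1}\rangle|\le\mathrm{poly}\cdot s\quad(i\le l<k),\qquad\|Kv^k\|\le\mathrm{poly}\cdot s.\tag{8}$$

*A backward invariant.* Let $z^k$ be a fixed eigenvector of $K$ for its smallest eigenvalue. For $l=k-1,\dots,i$ define
$$z^l=z^{l+1}-\sigma_lx^l,\qquad\sigma_l=\frac{\langle x^l,Kz^{l+1}\rangle}{\langle x^l,Kx^l\rangle}.$$
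Then $\langle x^l,Kz^l\rangle=0$ and
$$-\langle z^l,Kz^l\rangle=-\langle z^{l+1},Kz^{l+1}\rangle+\sigma_l^2\langle x^l,Kx^l\rangle.$$
Rescale the sequence so that $z:=z^{i+1}$ has $\langle z,Kz\rangle=-1$. Then $\|z^k\|^2\le2/\varepsilon$ and $|\sigma_l|\le N^{10}$ for $l>i$. Consequently $\|z\|$ and $|\sigma_i|$ are at most $\mathrm{poly}$. Now
$$\langle z^l,Kv^l\rangle=\langle z^l,Kv^{l+1}\rangle=\langle z^{l+1},Kv^{l+1}\rangle-\sigma_l\langle x^l,Kv^{l+1}\rangle,$$
so (8) gives $|\langle z^i,Kv^i\rangle|\le\mathrm{poly}\cdot s$. Write $v=v^i$ and multiply by $\langle x^i,Kx^i\rangle$. This gives
$$|\langle x^i,Rx^i\rangle|\le\mathrm{poly}\cdot s,\qquad R=\langle z,Kv\rangle K-\tfrac12K(zv^{\mathrm T}+vz^{\mathrm T})K.$$

*Small-ball estimate.* The vector $y=x^i+\langle x^i,Kz\rangle z$ satisfies $\langle y,Kz\rangle=0$ and $\langle y,Ky\rangle\ge N^{-20}$. Thus $\langle y,Ry\rangle=\langle z,Kv\rangle\langle y,Ky\rangle$, and $|\langle z,Kv\rangle|\le\mathrm{poly}\cdot\|R\|$. It follows that
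$$\tfrac12\|Kz\|\|Kv\|\le\|R\|+\kappa|\langle z,Kv\rangle|\le\mathrm{poly}\cdot\|R\|.$$
Since $\|Kz\|\ge1/\|z\|$, we get $\|R\|\ge\sqrt s/\mathrm{poly}$. So $R\ne0$ and $|\langle x^i,Rx^i\rangle|\le\mathrm{poly}\cdot\sqrt s\,\|R\|$.

For fixed $(i,k,\lambda)$, the matrix $R$ is defined whenever $\langle x^l,Kx^l\rangle>0$ for $i<l<k$. It depends only on $v^i,x^{i+1},\dots,x^{k-1}$, which are jointly independent of $x^i$. By Lem. 2.3, the last event has probability at most $\mathrm{poly}\cdot s^{1/4}$. A union bound over the at most $N^7$ triples and a large $c_2$ finish the proof. ∎

### A.2 Proof of Lem. 3.4

*Part 1.* Let $Y=\langle g,Kg\rangle$ and $\sigma=|\operatorname{tr}K|+\|K\|_F$. Then $\mathbb E|Y|\le2\sigma$ and $\mathbb P(Y\le0)\le p/L$. We claim that
$$\mathbb P(Y\le\max\{\varepsilon,t_0\})\le p/2,\qquad t_0=\frac{\varepsilon\sigma}{1280\kappa L^2}.\tag{9}$$

The ratio $\mathbb P(g_1^2\ge y-1)/\mathbb P(g_1^2\ge y)$ is bounded on $\mathbb R$: it is continuous, equals $1$ for $y\le0$, and tends to $\sqrt{\mathrm e}$ as $y\to\infty$. Conditioning on the coordinates orthogonal to $u$ therefore gives $\mathbb P(Y\le\nu)\lesssim p/L$. This settles the threshold $\varepsilon$. It also settles $t_0$ if $\sigma\le\kappa L^2$.

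If $|\operatorname{tr}K|\ge L\|K\|_F$, Prop. 2.4 gives $|Y-\operatorname{tr}K|<|\operatorname{tr}K|/2$ with probability at least $1-2\mathrm e^{-cL}$. Admissibility then forces $\operatorname{tr}K>0$. Since $\operatorname{tr}K/2\ge\sigma/4>t_0$, (9) holds in this case too.

In the remaining case, $\|K\|_F\ge\sigma/(2L)\ge\kappa L/2$. Prop. 2.4, applied to $K^2$, gives $\|Kg\|\ge\sigma/(4L)$ with probability at least $1-2\mathrm e^{-cL^2}$. Fix such a $g$ with $Y\le t_0$, and let $z$ be an independent standard Gaussian vector. With probability at least $0.15-0.1$, both $\langle z,Kg\rangle\le-\|Kg\|$ and $\langle z,Kz\rangle\le20\sigma$ hold. For $s=1/(160L)$ and $g'=\sqrt{1-s^2}\,g+sz$, we then have
$$\langle g',Kg'\rangle\le t_0-\frac{s\sigma}{4L}+20\sigma s^2=t_0-\frac\sigma{1280L^2}\le0 .$$
As $g'$ is standard Gaussian, $\mathbb P(Y\le t_0)\le20p/L+2\mathrm e^{-cL^2}$. This proves (9).

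Since $\mathbb P(\|g\|^2>dL)\le p/2$, we obtain $b\ge\max\{\varepsilon,t_0\}/(dL)$. From $1/\kappa\le\|\xi\|^2\le1/b$ we get $h\ge1/(d\kappa)$ and $\Lambda\ge d$. Jensen's inequality gives
$$1/h\le d\,\mathbb E\max\{\langle x,Kx\rangle,b\}\le db+2\sigma.$$
Hence $\Lambda\le d+2\sigma dL/t_0\le d\kappa L^4/\varepsilon$.

*Part 2.* Splitting at $x_i^2=L/(2d)$ and using Prop. 2.4 gives $P_i\le h(L/2+2\Lambda\mathrm e^{-cL})\le Lh$.

Let $i\in J$. Write $\langle x,Kx\rangle=K_{ii}x_i^2+(1-x_i^2)Z$, where $Z$ depends only on the direction of the remaining coordinates and is independent of $x_i$. This expression is nonincreasing in $x_i^2$ if $Z\ge K_{ii}$, and it is negative otherwise. In both cases $\|\xi\|^2$ is nondecreasing in $x_i^2$. Chebyshev's association inequality, applied conditionally on $Z$, gives $P_i=\mathbb E[x_i^2\|\xi\|^2]\ge h$.

*Part 3.* Write $\langle\xi,y\rangle=U+V$ with $U=\sum_{i\in J}\xi_iy_i$, and let $\mu=\mathbb EU^2=\sum_{i\in J}P_iy_i^2$. We may assume $\mu>0$. By part 2, $U^2\le\mu\sum_{i\in J}\xi_i^2/P_i\le\Lambda\mu$. The pairs $(U,V)$ and $(U,-V)$ have the same law, and
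$$\tfrac12\sum_\pm\min\{(U\pm V)^2,2\Lambda t\}\ge\min\{U^2,\Lambda t\}\ge U^2\min\{1,t/\mu\}.$$
Taking expectations proves the claim. ∎

### A.3 Proof of Lem. 3.6

Set
$$a^k=(w_i^k/\sqrt{P_i})_{i\in J},\qquad\zeta^k=(\xi^k_i/\sqrt{P_i})_{i\in J},\qquad M=\operatorname{diag}(-P_iK_{ii})_{i\in J}.$$
Then $a^{k+1}=a^k+s_k\zeta^k$, $\mathbb E\zeta^k(\zeta^k)^{\mathrm T}=I$, $\|\zeta^k\|^2\le\Lambda$, and $\theta\|a^0\|^2\le4S_0/L^8$. By Prop. 2.4, $\|\sum_{k<n}\zeta^k(\zeta^k)^{\mathrm T}\|\le2n$ with probability at least $0.99$. On this event, for all $k\le n$,
$$\theta\|a^k\|^2\le8LS_k.\tag{10}$$
Since $\langle\xi^k,K\xi^k\rangle\le1$, step $k$ increases $-\langle w,Kw\rangle$ by at least $s_k^2-2s_ke_k$. Under (5), Cauchy–Schwarz therefore gives
$$\langle a^k,Ma^k\rangle\ge-\langle w^k,Kw^k\rangle\ge S_k/2.\tag{11}$$

*A time-dependent Lyapunov function.* Let $\Pi$ project onto the coordinates with $M_{ii}\ge\theta$. For $k\le n$ define
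$$T_k=8\theta^2\big(k\Pi-(n-k)(I-\Pi)\big),\qquad\phi_k=S_k+\langle a^k,T_ka^k\rangle.$$
Then $T_{k+1}-T_k=8\theta^2I$, $MT_k\succeq\theta T_k$, and $\|T_k\|\le16\theta L\le1/(4\Lambda)$. Also $\phi_0\ge S_0/2$, and (10) implies $\phi_k\le129L^2S_k$.

Put $q^k=T_{k+1}a^k$, $z_k=\langle\zeta^k,q^k\rangle$, $y_k=-\langle\xi^k,Kw^k\rangle+2z_k$ and $\alpha=10L^{-5}$. Since $s_k+2z_k=y_k+e_k$,
$$\begin{aligned}\phi_{k+1}-\phi_k&\ge8\theta^2\|a^k\|^2+\tfrac14s_k^2+\tfrac12(s_k+2z_k)^2-2z_k^2\\&\ge8\theta^2\|a^k\|^2+\tfrac14s_k^2+\tfrac{1-\alpha}2y_k^2-\tfrac1{2\alpha}e_k^2-2z_k^2.\end{aligned}\tag{12}$$

*Fluctuations.* Let $t=2^{14}\theta L^3$. Condition on $x^0,\dots,x^{k-1}$, and suppose that (10) holds at time $k$. Then $\|q^k\|^2\le tS_k/8$. The variable $y_k$ is linear in $\xi^k$, and its part on $J$ is $\langle\zeta^k,Ma^k+2q^k\rangle$. By part 3 of Lem. 3.4, $\min\{y_k^2/S_k,2\Lambda t\}$ has conditional mean at least
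$$\mu_k=\min\{\|Ma^k+2q^k\|^2/S_k,\ t\}.$$
Multiply it by a predictable factor in $[0,1]$ to obtain a variable $W_k$ with conditional mean exactly $\mu_k$. Define
$$Y_k=\tfrac{1-\alpha}2(W_k-\mu_k)-2(z_k^2-\|q^k\|^2)/S_k,$$
and set $Y_k=0$ if (10) fails at time $k$.

These are martingale differences. Both $W_k$ and $z_k^2/S_k$ lie in $[0,2\Lambda t]$ and have conditional mean at most $t$. Hence $\sum_{k<n}\mathbb EY_k^2\lesssim n\Lambda t^2\lesssim1/L$. Also $n\alpha t\lesssim1/L$. By Doob's inequality, with probability at least $0.95$,
$$\Big|\sum_{j<k}(Y_j-\alpha t)\Big|\le\frac1{50}\qquad\text{for all }k\le n.\tag{13}$$

*Drift.* Now assume (5), (10) and (13). By (12), $\phi_{k+1}-\phi_k\ge H_k+X_k$, where
$$H_k=8\theta^2\|a^k\|^2+\tfrac12\mu_kS_k-2\|q^k\|^2,\qquad X_k=\tfrac14s_k^2-\tfrac{L^5}{20}e_k^2+S_k(Y_k-\alpha t).$$
We claim that $H_k\ge2\theta\phi_k$. If $\mu_k=t$, then $H_k\ge tS_k/4\ge2\theta\phi_k$. Otherwise we use $8\theta^2I+\frac12M^2\succeq4\theta M$, $MT_{k+1}\succeq\theta T_k$ and (11) to get
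$$H_k=\big\langle a^k,(8\theta^2I+\tfrac12M^2+2MT_{k+1})a^k\big\rangle\ge2\theta S_k+2\theta\langle a^k,T_ka^k\rangle=2\theta\phi_k .$$

Since $S_j$ is nondecreasing, summation by parts and (13) give $|\sum_{j<k}S_j(Y_j-\alpha t)|\le S_k/25$. Thus, for every $k\le n$,
$$\sum_{j<k}X_j\ge\tfrac14(S_k-S_0)-\tfrac1{20}S_k-\tfrac1{25}S_k\ge-\tfrac14S_0.$$
A second summation by parts, now with decreasing weights, yields
$$(1+2\theta)^{-n}\phi_n\ge\phi_0+\sum_{j<n}(1+2\theta)^{-j-1}X_j\ge S_0/4.$$
Finally, $(1+2\theta)^n\ge\mathrm e^{3L/2}$ and $\phi_n\le129L^2S_n$, so $S_n\ge\mathrm e^LS_0$. ∎

### A.4 Proof of Lem. 3.8

Omit the normalization of $v^1$ and $v^2$, so that $v^{i+1}=v^i+\tau_ix^i$. These vectors do not depend on the lengths of the directions. We may therefore draw $X=(x^0,x^1)$ uniformly from the product $\Omega\subset\mathbb R^{2d}$ of two unit balls. The conditions of the lemma then read $\langle x^i,Kx^i\rangle\ge b\|x^i\|^2$, $\|r(v^i)\|\ge N^{-c_2}\|v^i\|$ and $v^2\in\mathcal B$.

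Let $\Phi(X)=v^2$, and put $y^i=r'(v^{i+1})^{\mathrm T}v^i$, where $r'$ is the Jacobian of $r$. The vector $y^0$ does not depend on $x^1$. By Lem. 2.3, after discarding an event of probability at most $N^{-4}$, we may also assume for $i=0,1$ that
$$\|x^i\|\ge\frac1{\mathrm{poly}},\qquad|\langle x^i,r(v^i)\rangle|\ge\frac{\|r(v^i)\|}{\mathrm{poly}},\qquad|\langle x^1,y^0\rangle|\ge\frac{\|y^0\|}{\mathrm{poly}}.$$
Let $\mathcal E\subset\Omega$ be the set on which all these conditions hold.

*Smoothness.* On $\mathcal E$ we have $f(v^i)-f(x^i)\ge b/\kappa$. Since $\|\nabla f\|\le2\kappa$ on the unit sphere, the lines through $v^i$ and $x^i$ form an angle of at least $1/\mathrm{poly}$. Together with (1) and (2), this shows that $\|v^{i+1}\|$ and $|\tau_i|$ lie between $1/\mathrm{poly}$ and $\mathrm{poly}$.

The value $\rho_{i+1}$ is the larger root of the quadratic polynomial $\lambda\mapsto\det([v^i,x^i]^{\mathrm T}K_\lambda[v^i,x^i])$. Its leading coefficient is at least $1/\mathrm{poly}$, and its roots differ by at least $b/\kappa$. Further,
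$$\tau_i=-\langle x^i,K_{\rho_{i+1}}v^i\rangle/\langle x^i,K_{\rho_{i+1}}x^i\rangle.$$
Thus $\Phi$ is composed of a bounded number of inner products, arithmetic operations and square roots, in which all denominators and radicands are at least $1/\mathrm{poly}$. So $\Phi$ is smooth within distance $1/\mathrm{poly}$ of $\mathcal E$, and there its first two derivatives are bounded by $\mathrm{poly}$.

*Moving $v^2$ in the direction $u$.* Fix $X\in\mathcal E$. By (2), $\langle v^i,r(v^{i+1})\rangle=0$ near $X$. Differentiating along a variation $(\dot x^0,\dot x^1)$ gives
$$\langle\dot v^i,r(v^{i+1})\rangle+\langle y^i,\dot v^i+\tau_i\dot x^i\rangle+\dot\tau_i\langle y^i,x^i\rangle=0.\tag{14}$$
Since $f$ is stationary at $v^{i+1}$ in the direction $x^i$, we have $r'(v^{i+1})x^i=-K_{\rho_{i+1}}x^i$. Hence $\langle y^i,x^i\rangle=\tau_i\langle x^i,K_{\rho_{i+1}}x^i\rangle\neq0$, and $1/\mathrm{poly}\le\|y^i\|\le\mathrm{poly}$. Define
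$$z=-\frac{\langle y^1,u\rangle}{\|r(v^2)\|^2}\Big(r(v^2)-\frac{\langle y^0,r(v^2)\rangle}{\langle y^0,x^1\rangle}x^1\Big),\qquad V=\Big(\frac z{\tau_0},\frac{u-z}{\tau_1}\Big).$$
Then $\langle y^0,z\rangle=0$. Also $\langle z,r(v^2)\rangle=-\langle y^1,u\rangle$, because $\langle x^1,r(v^2)\rangle=0$. For the variation $V$, identity (14) gives successively $\dot\tau_0=0$, $\dot v^1=z$, $\dot\tau_1=0$ and $\dot v^2=u$. So $\Phi'(X)V=u$, and $1/\mathrm{poly}\le\|V\|\le\mathrm{poly}$.

*The volume of $\mathcal E$.* Let $U\subset\mathbb R^{2d}$ be a ball of radius $s=N^{-c}$ that meets $\mathcal E$. Take the vector $V$ of some point of $U\cap\mathcal E$. If $X',X''\in U\cap\mathcal E$ and $X'-X''=tV$, then
$$\Phi(X')-\Phi(X'')=t(u+\omega),\qquad|t|,\|\omega\|\le\mathrm{poly}\cdot s.$$
For a large absolute constant $c$, Lem. 3.7 applies and gives $\|X'-X''\|\le\mathrm{poly}\cdot\mathrm e^{-L/3}$.

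The projection of $U$ along $V$ has volume at most $d|U|/s$. By Fubini's theorem, $|U\cap\mathcal E|\le\mathrm{poly}\cdot\mathrm e^{-L/3}|U|$. Integrating over the center of $U$ yields
$$|\mathcal E|\le\mathrm{poly}\cdot\mathrm e^{-L/3}(1+s)^{2d}|\Omega|\le N^{-4}|\Omega|.$$
Adding the discarded event proves the lemma. ∎

### A.5 Proof of Thm. 4.1

Write $\hat v=(v_1,v_2)$ and $v_\perp=(v_3,\dots,v_d)$. Let $\Psi(v)=v_2^2/\|\hat v\|^2$, with $\Psi(v)=0$ if $\hat v=0$. Then
$$1-f(v)=\frac{\gamma v_2^2+\kappa\|v_\perp\|^2}{\|\hat v\|^2+\kappa\|v_\perp\|^2}\ge\gamma\Psi(v).\tag{15}$$

*One step.* Let $\|v\|_D=1$ and $\rho=f(v)\ge3/4$. Put $t=\max\{1-\rho,\gamma\}$ and $\mu=8t/(\kappa(d-4))\le1/2$. Take the direction $x$ to be standard Gaussian, and let $E=\{4t\|\hat x\|^2\le\kappa\|x_\perp\|^2\}$. On $E$ we have $a:=\langle x,K_\rho x\rangle\ge\kappa\|x_\perp\|^2/2$. Since $\mathbb E\|x_\perp\|^{-2}=1/(d-4)$,
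$$\mathbb P(E^c)\le\mu,\qquad\mathbb E[\mathbf 1_Ex_i^2/a]\le\mu/(4t)\quad(i=1,2).$$

On $E$, (2) shows that $|\tau|\|x\|_D<1$, that the gain is $\Delta=a\tau^2/(1-\tau^2\|x\|_D^2)$, and that
$$F(\tau):=a\,\frac{\tau+\tau^2\langle x,Dv\rangle}{1-\tau^2\|x\|_D^2}=\langle x,r(v)\rangle.$$
On the interval $|\tau|\|x\|_D<1$,
$$F'(\tau)=\frac{a\|v+\tau x\|_D^2}{(1-\tau^2\|x\|_D^2)^2}\ge\frac a{(1+|\tau|\|x\|_D)^2}\ge\frac a4.$$

Change the sign of $x_i$, where $i\in\{1,2\}$. This preserves $E$, $a$ and $\|x\|_D$. Let $\bar\tau$ and $\bar\rho'$ be the step and the new value for the changed direction. Comparing the two equations gives
$$F(\tau)-F(\bar\tau)=2x_iv_i(\lambda_i-\bar\rho'),\qquad|\lambda_i-\bar\rho'|\le t.$$
Hence $|\tau-\bar\tau|\le8t|x_iv_i|/a$. By symmetry,
$$|\mathbb E[\mathbf 1_E\tau x_i]|=\tfrac12|\mathbb E[\mathbf 1_E(\tau-\bar\tau)x_i]|\le\mu|v_i|.$$
Also $\tau^2\le t/a$ and $\|\hat v\|^2\ge3/4$, so $\mathbb E[\mathbf 1_E\tau^2\|\hat x\|^2]\le\mu\|\hat v\|^2$. For $v'=v+\tau x$ we conclude that
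$$|\mathbb E[\mathbf 1_Ev_2']|\ge(1-2\mu)|v_2|,\qquad\mathbb E[\mathbf 1_E\|\hat v'\|^2]\le(1+3\mu)\|\hat v\|^2.$$
By Cauchy–Schwarz,
$$\mathbb E\Psi(v')\ge\frac{(1-2\mu)^2}{1+3\mu}\Psi(v)\ge(1-7\mu)\Psi(v)\ge\Big(1-\frac{112t}{d\kappa}\Big)\Psi(v).\tag{16}$$

*The fixed start.* Here $\varepsilon_0=\gamma/2$ and $\Psi(v^0)=1/2$. The claim follows from (15) and (16).

*The uniform start.* If $2\gamma<\varepsilon_k\le1/4$, then
$$\frac{\|r(v^k)\|^2}{\|v^k\|_D^2}\ge\frac{\rho_k^2\kappa^2\|v^k_\perp\|^2}{\|v^k\|_D^2}\ge\rho_k^2\kappa(\varepsilon_k-\gamma)\ge\frac{\kappa\varepsilon_k}4.$$
By Lem. 2.2 and (16), the expected decrease of $\Psi$ in such a step is at most $448$ times that of the error. So if $\varepsilon_0\le1/4$, then $\Psi(v^k)-448\varepsilon_k$ is a submartingale until $\varepsilon_k\le2\gamma$. From then on, (16) applies with $t\le2\gamma$. For every starting vector this gives
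$$\mathbb E[\varepsilon_k\mid v^0]\ge\gamma\Big(1-\frac{224\gamma}{d\kappa}\Big)^kZ(v^0),\qquad Z(v)=\big(\Psi(v)-448(1-f(v))\big)_+,\tag{17}$$
where the case $\varepsilon_0>1/4$ is trivial.

Consider the same matrices with the parameter $\gamma$ set to $0$. The law of $v^j$ is then invariant under rotations of the first two coordinates, and $f(v^j)\to1$ almost surely. Hence $\mathbb EZ(v^j)\to1/2$, and we fix $j$ with $\mathbb EZ(v^j)>1/3$.

Almost surely $f(x^i)\ne f(v^i)$ for all $i<j$, so each of the first $j$ two-dimensional problems has a simple leading eigenvalue. For fixed samples, $Z(v^j)$ is therefore continuous in $\gamma$ at $0$. By dominated convergence, $\mathbb EZ(v^j)\ge1/4$ for all small $\gamma$. Applying (17) from time $j$ proves the claim for $k\ge j$. For $k<j$ it follows from $\mathbb E[\varepsilon_k]\ge\mathbb E[\varepsilon_j]\ge\gamma/4$. ∎
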